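\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\corr}{\mathrm{Cor}}
\newcommand{\var}{\mathrm{Var}}
\let\hat\widehat

\title[Instantaneous moments in a model of collaboration]{A short proof of the instantaneous moment formulae in a mean-field model of academic collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the collaboration model of Mukherjee, Sadhukhan and Chatterjee, a researcher writes papers at Poisson times and chooses co-authors according to their joint history. The main theorem on this model gives the leading-order means, variances, covariances and correlations of the numbers of $k$-author papers in a short time window. We prove it by taking expectations in three elementary counting inequalities. The only quantities computed are the first three factorial moments of a Poisson variable. The proof allows an arbitrary joint law for the co-author sets and gives explicit error bounds for windows of every length. One more inequality yields the rate formula for the indices of collaboration. We also derive the limit theorems for the estimators from the classical least squares identity.
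\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Co-authorship records show how research teams form and how their sizes change. Empirical studies and models of such records include \cite{newman}, \cite{barabasi}, \cite{milojevic} and \cite{garcia}. We are concerned with the model of \cite{msc}, cited below as MSC, which follows one typical author through time. The first and central theorem of MSC, their Theorem~4.1, describes the first two moments of the numbers of papers of each size written in a window $[t,t+h]$, as $h\downarrow0$.

The only earlier proof that we know is the original one. It sums over the possible positions of a paper, or of a pair of papers, in the author's whole career. The resulting double and triple series are split, rearranged and bounded by Poisson tail estimates and geometric series (MSC, Lemma~A.1). These bounds are then turned into three moment expansions (MSC, Lemma~A.2).

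Our proof needs neither lemma. We number the papers starting from time $t$ and compare counts before taking expectations. The number of papers of a given size is compared with what it would be if every paper in the window looked like the first. Pairs of papers are compared with the first pair in the same way. In both cases the error is at most a falling factorial of the number of papers in the window, whose expectation is known exactly. No series remains to be estimated.

The ingredients have a history. Splitting the Poisson process at $t$ into two independent counts is already part of the proof in MSC. The principle that the term of order $r$ is determined by configurations of at most $r$ points underlies the light-traffic expansions of \cite{reiman}, the factorial moment expansion of \cite{blaszczyszyn}, and the variational formula of \cite{molchanov}; see also \citet[Theorem~3.1]{last}. Our inequalities are elementary pathwise instances of that principle, and we use none of these results. For completeness we also reprove the other four theorems of MSC. For the three that concern estimation, the argument is the standard one for heteroskedastic regression \citep{eicker,white}.

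Sections~\ref{sec:set-up} and~\ref{sec:indices} recall the definitions. Section~\ref{sec:theory} states the results, Section~\ref{sec:conc} comments on their scope, and Appendix~\ref{sec:proofs} proves them. The main result, Theorem~\ref{thm:main}, needs only the notation of Section~\ref{sec:model}.

\section{Set-up and methodology}\label{sec:set-up}
\subsection{The model}\label{sec:model}
A fixed author writes one paper at each point $E_1<E_2<\cdots$ of a Poisson process $N$ on $[0,\infty)$ with locally integrable intensity $\lambda$. Her potential collaborators are labelled by $[L]=\{1,\dots,L\}$, and $\C_n\subseteq[L]$ is the set of her co-authors on paper $n$. As in MSC, the sequence $(\C_n)_{n\ge1}$ is independent of $N$. Put $m_{n,i}=\#\{\ell\le n: i\in\C_\ell\}$, so that $m_{0,i}=0$. Conditionally on $\C_1,\dots,\C_{n-1}$, the collaborators join $\C_n$ independently, and $i$ does so with probability $F_n(m_{n-1,i})$. Here the functions $F_n:\{0,\dots,n-1\}\to[0,1]$ are parameters. The \emph{linear sub-model} is the case $F_n(k)=a_nk+b_n$.

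The number of $k$-author papers in $[s,t]$ is
\[
 X_k[s,t]=\#\{n: E_n\in[s,t],\ \#\C_n=k-1\}.
\]

\subsection{Estimation framework}\label{sec:est}
Fix $n$. Write $m_i=m_{n-1,i}$ and $Y_i=\I(i\in\C_n)$, and let a bar denote an average over $i\in[L]$. The estimators in equations (3)--(5) of MSC are
\begin{equation}\label{eq:est}
 \hat F_n(k)=\frac{\overline{Y\,\I(m=k)}}{\overline{\I(m=k)}},\qquad
 \hat a_n=\frac{\overline{Ym}-\overline Y\,\overline m}{\overline{m^2}-(\overline m)^2},\qquad
 \hat b_n=\overline Y-\hat a_n\overline m.
\end{equation}
A fraction with zero denominator is read as $0$.

\section{Indices for measuring collaboration}\label{sec:indices}
For $\varphi:\mathbb N\to\mathbb R$, the generalised index of collaboration is
\[
 I_\varphi[s,t]=\frac1{N[s,t]}\sum_{k\ge1}\varphi(k)X_k[s,t].
\]
It is $0$ on an empty window, a convention implicit in the proof of Theorem~4.6 of MSC. The choices $\varphi(k)=k-1$, $\I(k\ge2)$ and $1-1/k$ give dynamic versions of the indices of \cite{lawani}, \cite{subramanyam} and \cite{ajiferuke}, respectively.

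\section{Theory}\label{sec:theory}
\subsection{Instantaneous behaviour of $X_k$, $k\ge1$}
Fix $t\ge0$. For $h>0$ and $k,k'\ge0$, put $\mu=\mu(h)=\int_t^{t+h}\lambda(u)\,du$ and
\begin{align*}
 H_t(k)&=\P(\#\C_{N[0,t]+1}=k),\\
 G_t(k,k')&=\P(\#\C_{N[0,t]+1}=k,\ \#\C_{N[0,t]+2}=k'),\\
 \Gamma_t(k,k')&=\tfrac12\big(G_t(k,k')+G_t(k',k)\big)-H_t(k)H_t(k').
\end{align*}
Whenever we let $h\downarrow0$, we assume, as the proofs in MSC do, that
\begin{equation}\label{eq:reg}
 \mu(h)/h\to\lambda(t).
\end{equation}

\begin{theorem}[MSC, Theorem 4.1]\label{thm:main}
For distinct integers $k,k'\ge0$,
\begin{gather}
 \lim_{h\downarrow0}\frac{\E X_{k+1}[t,t+h]}h=\lim_{h\downarrow0}\frac{\var(X_{k+1}[t,t+h])}h=\lambda(t)H_t(k),\label{eq:mean}\\
 \lim_{h\downarrow0}\frac{\cov(X_{k+1}[t,t+h],X_{k'+1}[t,t+h])}{h^2}=\lambda(t)^2\,\Gamma_t(k,k').\label{eq:cov}
\end{gather}
Moreover, whenever the expressions on both sides are defined,
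\begin{equation}\label{eq:corr}
 \lim_{h\downarrow0}\frac{\corr(X_{k+1}[t,t+h],X_{k'+1}[t,t+h])}h=\frac{\lambda(t)\,\Gamma_t(k,k')}{\sqrt{H_t(k)H_t(k')}}.
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:reg} holds for almost every $t$, and at every point where $\lambda$ is right-continuous. It cannot be weakened, since summing the formula for the mean over $0\le k\le L$ gives it back.
\end{remark}

\subsection{Indices of collaboration}
The same comparison applies to $I_\varphi$, and $\varphi$ need not be monotone.

\begin{theorem}[MSC, Theorem 4.6]\label{thm:index}
For every $\varphi:\mathbb N\to\mathbb R$,
\[
 \lim_{h\downarrow0}\frac{\E I_\varphi[t,t+h]}h=\lambda(t)\,\E\varphi(\#\C_{N[0,t]+1}+1).
\]
\end{theorem}

\subsection{Asymptotic properties of the estimators}
The histories $(\I(i\in\C_\ell))_{\ell\ge1}$ of the different collaborators are i.i.d., with a law that does not depend on $L$. We therefore take an infinite sequence of them and let $L\to\infty$ with $n$ fixed. In the notation of Section~\ref{sec:est}, put
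\[
 p_k=\P(m_1=k),\quad \nu=\E m_1,\quad \tau^2=\var(m_1),\quad w(k)=F_n(k)(1-F_n(k)).
\]

\begin{theorem}[MSC, Theorems 4.8, 4.9 and 4.11]\label{thm:est}
The two denominators in \eqref{eq:est} converge almost surely to $p_k$ and $\tau^2$, respectively. Furthermore:
\begin{itemize}
\item[(a)] If $p_k>0$, then $\hat F_n(k)\to F_n(k)$ almost surely, and $\sqrt L(\hat F_n(k)-F_n(k))$ converges in law to a centred normal variable with variance $w(k)/p_k$.
\item[(b)] In the linear sub-model with $\tau^2>0$, $(\hat a_n,\hat b_n)\to(a_n,b_n)$ almost surely, and $\sqrt L(\hat a_n-a_n,\hat b_n-b_n)$ converges in law to a centred normal vector with variances
\[
 \sigma_a^2=\frac{\E[w(m_1)(m_1-\nu)^2]}{\tau^4},\qquad
 \sigma_b^2=\E\Big[w(m_1)\Big(1-\frac{\nu(m_1-\nu)}{\tau^2}\Big)^2\Big].
\]
\item[(c)] If $0<F_j(\ell)<1$ for $0\le\ell<j\le n$, then $p_0,\dots,p_{n-1}$ are positive. If also $n\ge2$, then so are $\tau^2$, $\sigma_a^2$ and $\sigma_b^2$.
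\end{itemize}
\end{theorem}

\begin{remark}
The statements in MSC leave non-degeneracy implicit, but their proofs use $p_k>0$ and $\tau^2>0$. Such conditions are needed: if $p_k=0$ or $\tau^2=0$, the corresponding denominator vanishes almost surely for every $L$. For $n=1$, the parameter $a_1$ has no effect on the data, while $\hat b_1=\hat F_1(0)$ is covered by (a).
\end{remark}

\section{Conclusion}\label{sec:conc}
The instantaneous moment formulae come from counting the papers, and the pairs of papers, in a window. The rule for choosing co-authors never enters the proofs of Theorems~\ref{thm:main} and~\ref{thm:index}. Both therefore hold for any sequence of co-author sets independent of $N$, including models in which collaborators join in groups. The error bounds \eqref{eq:moments} and \eqref{eq:errors} below hold for every $h>0$, uniformly in $L$, $k$, $k'$ and the law of that sequence. Models in which team sizes affect the publication times are outside the scope of the argument.

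\begin{thebibliography}{99}

\bibitem[Ajiferuke et al.(1988)]{ajiferuke}
I. Ajiferuke, Q. Burrell and J. Tague. Collaborative coefficient: A single measure of the degree of collaboration in research. \emph{Scientometrics}, 14:421--433, 1988.

\bibitem[Barab\'asi et al.(2002)]{barabasi}
A.-L. Barab\'asi, H. Jeong, Z. N\'eda, E. Ravasz, A. Schubert and T. Vicsek. Evolution of the social network of scientific collaborations. \emph{Physica A}, 311:590--614, 2002.

\bibitem[B{\l}aszczyszyn(1995)]{blaszczyszyn}
B. B{\l}aszczyszyn. Factorial moment expansion for stochastic systems. \emph{Stochastic Processes and their Applications}, 56:321--335, 1995.

\bibitem[Eicker(1963)]{eicker}
F. Eicker. Asymptotic normality and consistency of the least squares estimators for families of linear regressions. \emph{Annals of Mathematical Statistics}, 34:447--456, 1963.

\bibitem[Garc\'ia-Castillo et al.(2026)]{garcia}
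J. Garc\'ia-Castillo, B. Arregui-Garc\'ia, A. Tugores, J. A. Moreno L\'opez and J. Fern\'andez-Gracia. Duplication-divergence inspired model for growing scientific collaboration networks. arXiv:2611.41808, 2026.

\bibitem[Last(2014)]{last}
G. Last. Perturbation analysis of Poisson processes. \emph{Bernoulli}, 20:486--513, 2014.

\bibitem[Lawani(1980)]{lawani}
S. M. Lawani. \emph{Quality, collaboration and citations in cancer research: A bibliometric study}. PhD thesis, Florida State University, 1980.

\bibitem[Milojevi\'c(2014)]{milojevic}
S. Milojevi\'c. Principles of scientific research team formation and evolution. \emph{Proceedings of the National Academy of Sciences}, 111:3984--3989, 2014.

\bibitem[Molchanov and Zuyev(2000)]{molchanov}
I. Molchanov and S. Zuyev. Variational analysis of functionals of Poisson processes. \emph{Mathematics of Operations Research}, 25:485--508, 2000.

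\bibitem[Mukherjee et al.(2023)]{msc}
S. S. Mukherjee, T. Sadhukhan and S. Chatterjee. A dynamic mean-field statistical model of academic collaboration. arXiv:2309.10864, 2023.

\bibitem[Newman(2001)]{newman}
M. E. J. Newman. The structure of scientific collaboration networks. \emph{Proceedings of the National Academy of Sciences}, 98:404--409, 2001.

\bibitem[Reiman and Simon(1989)]{reiman}
M. I. Reiman and B. Simon. Open queueing systems in light traffic. \emph{Mathematics of Operations Research}, 14:26--59, 1989.

\bibitem[Subramanyam(1983)]{subramanyam}
K. Subramanyam. Bibliometric studies of research collaboration: A review. \emph{Journal of Information Science}, 6:33--38, 1983.

\bibitem[White(1980)]{white}
H. White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48:817--838, 1980.

\end{thebibliography}

\appendix
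\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V=N(t,t+h]$ and $D_j=\#\C_{N[0,t]+j}$ for $j\ge1$. The variable $V$ is independent of the pair $(N[0,t],(\C_n)_{n\ge1})$, hence of $(D_j)_{j\ge1}$. It is Poisson with mean $\mu$, so
\[
 \E[V(V-1)\cdots(V-r+1)]=\mu^r,\qquad r=1,2,3.
\]
Almost surely no paper is written at time $t$, so the papers in $[t,t+h]$ have $D_1,\dots,D_V$ co-authors. Thus $X=X_{k+1}[t,t+h]$ and $X'=X_{k'+1}[t,t+h]$ count the occurrences of $k$ and $k'$ in this list. Since $k\ne k'$, the product $XX'$ counts the pairs $i<j\le V$ with $\{D_i,D_j\}=\{k,k'\}$.

Put $A=\I(D_1=k)$ and $B=\I(\{D_1,D_2\}=\{k,k'\})$. Then
\begin{equation}\label{eq:count}
\begin{gathered}
 |X-VA|\le V(V-1),\qquad 0\le X(X-1)\le V(V-1),\\
 \Big|XX'-\binom V2B\Big|\le\binom V2(V-2).
\end{gathered}
\end{equation}
Indeed, $X$ and $VA$ are integers in $[0,V]$ which agree when $V\le1$. Likewise, $XX'$ and $\binom V2B$ lie in $[0,\binom V2]$ and agree when $V\le2$.

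Take expectations in \eqref{eq:count}. As $V$ is independent of $A$ and $B$, we get
\begin{equation}\label{eq:moments}
\begin{gathered}
 |\E X-\mu H_t(k)|\le\mu^2,\qquad 0\le\E[X(X-1)]\le\mu^2,\\
 \Big|\E[XX']-\frac{\mu^2}2\big(G_t(k,k')+G_t(k',k)\big)\Big|\le\frac{\mu^3}2.
\end{gathered}
\end{equation}
Both $\E X$ and $\E X'$ lie in $[0,\mu]$, so the first bound, applied to $k$ and to $k'$, gives $|\E X\,\E X'-\mu^2H_t(k)H_t(k')|\le2\mu^3$. Also, $\var(X)=\E X+\E[X(X-1)]-(\E X)^2$. Hence
\begin{equation}\label{eq:errors}
 |\var(X)-\mu H_t(k)|\le2\mu^2,\qquad |\cov(X,X')-\mu^2\Gamma_t(k,k')|\le\tfrac52\mu^3.
\end{equation}
Since $\mu/h\to\lambda(t)$, the limits \eqref{eq:mean} and \eqref{eq:cov} follow. If the expressions in \eqref{eq:corr} are defined, then $\mu>0$ and $H_t(k)H_t(k')>0$, and \eqref{eq:errors} gives
\[
 \frac{\corr(X,X')}h=\frac\mu h\cdot\frac{\Gamma_t(k,k')+O(\mu)}{\sqrt{(H_t(k)+O(\mu))(H_t(k')+O(\mu))}}.
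\]
Letting $h\downarrow0$ proves \eqref{eq:corr}, including the case $\lambda(t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Keep $V$ and $D_1$ as above, and let $K=\max_{1\le k\le L+1}|\varphi(k)|$. The variables $I_\varphi[t,t+h]$ and $V\varphi(D_1+1)$ lie in $[-KV,KV]$ and agree when $V\le1$. They therefore differ by at most $2KV(V-1)$, and so
\[
 |\E I_\varphi[t,t+h]-\mu\,\E\varphi(D_1+1)|\le2K\mu^2.
\]
Divide by $h$ and use \eqref{eq:reg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The pairs $(m_i,Y_i)$ are bounded and i.i.d., so the strong law gives the limits of the denominators. The errors $\varepsilon_i=Y_i-F_n(m_i)$ satisfy $\E[\varepsilon_i\mid m_i]=0$ and $\E[\varepsilon_i^2\mid m_i]=w(m_i)$.

For (a), take $Z_i=\I(m_i=k)$ and $\theta=F_n(k)$. For (b), take $Z_i=(m_i,1)^\top$ and $\theta=(a_n,b_n)^\top$. In both cases $Z_iY_i=Z_iZ_i^\top\theta+Z_i\varepsilon_i$. The matrix $Q_L=\overline{ZZ^\top}$ converges almost surely to $Q=\E[Z_1Z_1^\top]$, whose determinant is $p_k>0$ in (a) and $\tau^2>0$ in (b). Once $Q_L$ is invertible, \eqref{eq:est} reads $\hat\theta=Q_L^{-1}\overline{ZY}$, that is,
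\[
 \hat\theta-\theta=Q_L^{-1}\,\overline{Z\varepsilon}.
\]
The vectors $Z_i\varepsilon_i$ are bounded, centred and i.i.d. By the strong law, $\hat\theta\to\theta$ almost surely. By the central limit theorem and Slutsky's theorem, $\sqrt L(\hat\theta-\theta)$ has a centred normal limit with covariance matrix
\[
 \E\big[w(m_1)(Q^{-1}Z_1)(Q^{-1}Z_1)^\top\big].
\]
In (a), $Q^{-1}Z_1=\I(m_1=k)/p_k$. In (b), $Q^{-1}Z_1=\tau^{-2}\big(m_1-\nu,\ \tau^2-\nu(m_1-\nu)\big)^\top$. These give the stated variances.

Under the hypothesis of (c), every pattern of participation in the first $n-1$ papers has positive probability. So $p_0,\dots,p_{n-1}>0$, and $\tau^2>0$ if $n\ge2$. In that case $m_1-\nu$ has positive variance and $1-\nu(m_1-\nu)/\tau^2$ has mean $1$, so neither vanishes almost surely. Since $w(m_1)>0$, both $\sigma_a^2$ and $\sigma_b^2$ are positive.
\end{proof}

\end{document}
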